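# Minimum Acceptance Probabilities of Probabilistic Timed Automata Against One-Clock Nondeterministic Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu, Li and Li proved that model checking probabilistic timed automata (PTAs) against nondeterministic timed automata is undecidable. Their reduction from universality makes no random choice. We ask what remains of the undecidability when universality is decidable, as it is for one-clock automata with reachability or safety acceptance. We study the minimum acceptance probability over time-divergent schedulers, for PTAs with rational probabilities and any number of clocks. For reachability acceptance, this probability can be computed to any precision, but comparing it with 1/2 is undecidable, even when acceptance is settled within two time units. For safety acceptance, it cannot be approximated: for one fixed six-mode automaton and every δ in (0,1), no algorithm distinguishes probability 0 from probability at least 1−δ. In both cases, equality with 1 is decidable.

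## 1 Introduction

Probabilistic timed automata (PTAs) [13] model systems in which a scheduler chooses delays and actions, and actions have random outcomes. A linear-time requirement on such a system can be given as a timed automaton (TA) [3] that reads its behaviour. The minimum acceptance probability is then the guarantee that holds under every scheduler. If the TA describes violations, it is the least risk that scheduling can achieve.

Fu, Li and Li [9] showed that computing the optimal probabilities is EXPTIME-complete for deterministic TAs with Rabin acceptance. For nondeterministic TAs, they showed that it is undecidable whether the minimum is 1. The PTA in that proof has no clocks and only Dirac distributions, so the difficulty comes entirely from the universality problem.

This leaves open whether *randomness itself* is an obstacle. The question can be tested on TAs with decidable universality. The main examples are one-clock TAs with reachability or safety acceptance [16,17,18]. They express properties beyond deterministic TAs, such as "some request is not answered exactly one time unit later".

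*Our Contributions.* We show that randomness is an obstacle, and that it affects the two acceptance conditions differently. Write $p_{\min}$ for the infimum of the acceptance probability over time-divergent schedulers. For one-clock TAs and PTAs with rational probabilities, we obtain the first two rows below. The last row follows from [2] and the reduction in [9].

| Acceptance | $p_{\min}=1$ | $p_{\min}=0$ | Approximating $p_{\min}$ | $p_{\min}\ge 1/2$ |
|---|---|---|---|---|
| Reachability | decidable | decidable | **computable** | **undecidable** |
| Safety | decidable | undecidable | **impossible** | undecidable |
| Büchi, Rabin | undecidable | undecidable | impossible | undecidable |

The algorithm assumes no bound on time or on the number of actions per time unit. The negative results use fixed specifications and two-clock PTAs. We also show that a second clock in a reachability specification rules out approximation even over bounded time, where language inclusion is decidable [15].

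The proofs of two technical lemmas are in the appendix.

## 2 Preliminaries

A *clock constraint* is a Boolean combination of atoms $x\le d$, $c\le x$ and $x+c\le x'+d$, with $c,d\in\mathbb N_0$. Atoms of the last kind are *diagonal*. Subwords need not be contiguous. The indicator function of a set $U$ is $\mathbf 1_U$.

### 2.1 Probabilistic Timed Automata

We use the model of [9].

**Definition 1.** A *PTA* $\mathcal C$ has finite sets of locations, actions and clocks, and an initial location $\ell^*$. We write $\mathcal X$ for its set of clocks. Each location $\ell$ has an invariant $\mathit{inv}(\ell)$ and a label $\mathcal L(\ell)$ in a finite alphabet $\Sigma$. For each location $\ell$ and action $a$ there are an enabling constraint $\mathit{enab}(\ell,a)$ and a rational distribution on *outcomes* $(X,\ell')$, where $X\subseteq\mathcal X$.

*States and Paths.* A state is a pair $(\ell,\nu)$ whose clock valuation $\nu$ satisfies $\mathit{inv}(\ell)$. A path starts at $(\ell^*,\mathbf 0)$ and alternates delays and actions. A delay may be zero, and the invariant must hold throughout it. An action must be enabled. Its outcome $(X,\ell')$ resets the clocks in $X$, moves to $\ell'$, and *emits* $\mathcal L(\ell')$. The symbol $\mathcal L(\ell^*)$ is emitted at time 0. We assume well-formedness: outcomes of enabled actions satisfy their target invariants.

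*Schedulers.* A scheduler deterministically assigns a legal next delay or action to every finite path that follows it. It is *time-divergent* if the sum of the delays is almost surely infinite.

### 2.2 Timed Automata

**Definition 2.** A *one-clock TA* $\mathcal A$ has a finite set $Q$ of modes, an initial mode, a clock $y$ that starts at 0, and finitely many rules. A rule specifies a source mode, a symbol, a constraint on $y$, whether $y$ is reset, and a target mode. Any number of rules, including none, may apply to a symbol.

- Under *reachability acceptance*, there is a mode $\top$ that loops unconditionally on all symbols. A timed word is accepted if some run reaches $\top$.
- Under *safety acceptance*, a timed word is accepted if it has an infinite run.

Both are special cases of the Rabin acceptance of [9].

*Tokens.* A *token* is a pair $(q,v)\in Q\times[0,\infty)$. After a finite path of $\mathcal C$, the runs of $\mathcal A$ on the emitted word end in a finite set $B$ of tokens. A delay increases their values, and a symbol replaces each token by all its successors. A state together with a finite set of tokens is a *configuration* $(\ell,\nu,B)$.

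Reachability acceptance means that $B$ eventually contains a token in mode $\top$. By König's lemma, safety acceptance means that $B$ never becomes empty. Both events are measurable.

**Example 1.** Let a mode *main* loop on every symbol and, on a request, also move to a mode *pending* while resetting $y$. Let *pending* loop on every symbol, except that it has no rule for an answer at $y=1$. Let it also move to $\top$ when $y>1$. This TA accepts a time-divergent word iff some request has no answer exactly one unit later. Its tokens record the open requests, whose number is unbounded.

## 3 Problem Statement

Let $p^\sigma$ be the probability that $\mathcal A$ accepts the word emitted by $\mathcal C$ under the scheduler $\sigma$. Define
$$p_{\min}=\inf\{p^\sigma\mid \sigma\text{ is time-divergent}\}.$$
We assume that a time-divergent scheduler exists, which is decidable [20]. From now on, all schedulers are time-divergent.

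- **Input:** a PTA $\mathcal C$, a one-clock TA $\mathcal A$ and a rational $\varepsilon>0$.
- **Output:** a rational within $\varepsilon$ of $p_{\min}$.

We call this problem PTA-REACH or PTA-SAFE, according to the acceptance condition. The *threshold problem* asks whether $p_{\min}\ge 1/2$.

## 4 The PTA-REACH Problem

**The Main Idea.** Value iteration over actions can converge to the wrong limit, because a scheduler may postpone acceptance by packing many actions into a short interval. We therefore iterate over whole time units. Configurations are well-quasi-ordered, which makes the iteration converge uniformly. For a finitely described payoff, one time unit from a given configuration reduces to a finite Markov decision process (MDP). A finite automaton analyses all these MDPs at once. This lets us compute the configurations of value zero, from which we obtain matching upper bounds.

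**Lemma 1.** *Without changing $p_{\min}$ for either acceptance condition, $\mathcal C$ can be effectively modified so that (i) its invariants bound the time between consecutive actions, and (ii) a time-divergent scheduler exists from every state.*

We assume (i) and (ii) in this section. Let $K$ be the largest constant in $\mathcal C$ and $\mathcal A$.

**Codes.** We use a variant of the encoding of Ouaknine and Worrell [16]. A clock $x$ of value $v$ has the *item* $(x,\min(\lfloor v\rfloor,K+1))$. A token $(q,v)$ has the item $(q,\min(\lfloor v\rfloor,K+1))$. The *code* of a configuration is
$$c=(p,\;A_0,\;A_1\cdots A_m),$$
where

- $p$ records the location and the truth values of the diagonal atoms of $\mathcal C$;
- $A_0$ is the set of items of the clocks and tokens with integer value;
- $A_1,\dots,A_m$ are the nonempty sets of items of the others, grouped by fractional part in decreasing order.

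The *length* of $c$ is $|c|=m$. There are finitely many codes of each length.

Write $c\preceq c'$ if $c$ results from $c'$ by deleting token items and dropping the letters $A_i$, $i\ge1$, that become empty. Each clock occurs exactly once in a code. Hence $c\preceq c'$ iff $p=p'$, $A_0\subseteq A_0'$, and some subword of $A'_1\cdots A'_{m'}$ of length $m$ contains $A_1\cdots A_m$ letter by letter.

By Higman's lemma [11], $\preceq$ is a well-quasi-order. Thus every upward-closed set has a finite *basis* of minimal elements, and every increasing sequence of upward-closed sets stabilises.

All functions on codes below take values in $[0,1]$. A function is *monotone* if $c\preceq c'$ implies $g(c)\le g(c')$. A *step function* is one of the form
$$g(c)=\max\{r_d\mid d\in E,\ d\preceq c\},\qquad \max\emptyset=0,$$
given by a finite set $E$ of codes and rationals $r_d$. Indicators of upward-closed sets are step functions.

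**Lemma 2.** *A monotone function $g$ has a positive lower bound on $\{g>0\}$. An increasing sequence $g_1\le g_2\le\cdots$ of monotone functions converges uniformly.*

*Proof.* For the first claim, take the minimum of $g$ on the basis of $\{g>0\}$.

For the second, let $g$ be the pointwise limit and fix $\varepsilon>0$. For each integer $0\le j\le1/\varepsilon$, the upward-closed sets $\{g_n>j\varepsilon\}$ increase to $\{g>j\varepsilon\}$. These finitely many sequences have all stabilised from some index on. Beyond that index, $g_n\ge g-\varepsilon$. ∎

**Rounds.** A *round strategy* from a configuration schedules $\mathcal C$ for one time unit. It takes its actions at relative times in $[0,1)$, and almost surely reaches time 1 after finitely many of them. By Lemma 1(ii), every legal partial round can be completed in this way. Define
$$(Tg)(c)=\inf\ \mathbb E\,[\,g(\text{code at time }1)\,],$$
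where the infimum ranges over round strategies from a configuration with code $c$. The appendix shows that the choice of this configuration is irrelevant.

Let $c_n$ be the code at time $n$, before any action at that time. The initial code $c_0$ is taken after $\mathcal L(\ell^*)$ has been read.

**Lemma 3.**

1. *$T$ preserves pointwise inequalities, is nonexpansive in the supremum norm, and satisfies $T(\eta g)=\eta Tg$ for $0\le\eta\le1$. It commutes with decreasing pointwise limits.*
2. *If $g$ is monotone, so is $Tg$.*
3. *$T^ng(c_0)=\inf_\sigma\mathbb E^\sigma[g(c_n)]$. Under any scheduler, the conditional expectation of $g(c_{j+n})$, given the first $j$ rounds, is at least $T^ng(c_j)$.*

*Proof.* (1) These hold for any infimum of expectations. For decreasing limits, use bounded convergence and exchange the two infima.

(2) If $c\preceq c'$, choose configurations with these codes that have the same state and token sets $B\subseteq B'$. They admit the same round strategies. Every delay and every outcome preserves inclusion of token sets.

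(3) Cutting a scheduler at integer times gives a round strategy after every history of positive probability. Conversely, choose a round strategy after every history, and merge adjacent delays. By Lemma 1(i), each merged delay is finite. The result is a time-divergent scheduler. Both claims follow by induction on $n$. ∎

The next lemma supplies the effectiveness that we need.

**Lemma 4.**

1. *Given a step function $g$ and a code $c$, the number $Tg(c)$ is a computable rational, and some round strategy attains it.*
2. *Given a basis of an upward-closed set $J$, one can compute bases of $\{T\mathbf 1_J>0\}$ and $\{T\mathbf 1_J=1\}$.*

**Convergence from Below.** Consider reachability acceptance. Let $\mathit{Acc}$ be the upward-closed set of codes with a token in mode $\top$, and put
$$V_n=T^n\mathbf 1_{\mathit{Acc}}.$$
Each $V_n$ is monotone. Since $\mathit{Acc}$ is never left, $V_0\le V_1\le\cdots$. Let $V$ be the limit.

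**Proposition 1.** *$TV=V$ and $V(c_0)=p_{\min}$.*

*Proof.* The convergence is uniform by Lemma 2. As $T$ is nonexpansive, $TV=V$. Lemma 3(3) gives $p^\sigma\ge V_n(c_0)$ for all $\sigma$ and $n$, so $p_{\min}\ge V(c_0)$.

Conversely, in round $n\ge1$ use a round strategy that is $\varepsilon2^{-n}$-optimal for the payoff $V$. The resulting scheduler satisfies, for every $n$,
$$\mathbb P(c_n\in \mathit{Acc})\le\mathbb E[V(c_n)]\le V(c_0)+\varepsilon .$$
Its acceptance probability is the limit of the left side. ∎

**Convergence from Above.** Let $U=\{V>0\}$.

**Proposition 2.** *A basis of $U$ is computable, and $T^n\mathbf 1_U(c_0)$ decreases to $p_{\min}$.*

*Proof.* Put $U_n=\{V_n>0\}$. By Lemma 2, $\eta_n\mathbf 1_{U_n}\le V_n\le\mathbf 1_{U_n}$ for some $\eta_n\in(0,1]$. Applying $T$ gives
$$U_{n+1}=\{T\mathbf 1_{U_n}>0\}.$$
So Lemma 4(2) computes the increasing sequence $U_0,U_1,\dots$. At some index $r$ we find $U_{r+1}=U_r$. The sequence is constant from there on, and $U=U_r$.

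In particular $T\mathbf 1_U$ vanishes outside $U$. Hence $T\mathbf 1_U\le\mathbf 1_U$, and $T^n\mathbf 1_U$ decreases. It is bounded below by $T^nV=V$.

Fix a scheduler $\sigma$. From a code in $U$, the set $\mathit{Acc}$ is reached within $r$ rounds with conditional probability at least $\eta_r$. Therefore
$$\mathbb P^\sigma(c_0,\dots,c_{jr}\in U\setminus \mathit{Acc})\le(1-\eta_r)^j .$$
Let $\sigma'$ follow $\sigma$ until some $c_n$ lies outside $U$, and from then on end every round outside $U$. This is possible by Lemma 4(1). If $c_{jr}\in U$ under $\sigma'$, then the switch has not occurred, so either $c_{jr}\in\mathit{Acc}$ or the displayed event holds. By Lemma 3(3),
$$T^{jr}\mathbf 1_U(c_0)\le p^\sigma+(1-\eta_r)^j .$$
Let $j\to\infty$ and take the infimum over $\sigma$. ∎

**The Algorithm.** We cannot iterate $T$ directly, since it need not preserve step functions. For monotone $g$ and $k\ge1$, define
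$$\underline T_kg(c)=\max\{Tg(d)\mid d\preceq c,\ |d|\le k\},\qquad
\overline T_kg(c)=\begin{cases}Tg(c)&\text{if }|c|\le k,\\ 1&\text{otherwise.}\end{cases}$$
Both functions are monotone. They satisfy $\underline T_kg\le Tg\le\overline T_kg$, with equality on codes of length at most $k$.

If $g$ is a step function, then both are step functions, and Lemma 4(1) computes them. For $\overline T_kg$ it suffices to list the values on codes of length at most $k+1+|\mathcal X|$, because every longer code has a clock-free letter that can be deleted.

**Theorem 1.** *For PTAs and one-clock TAs with reachability acceptance, $p_{\min}$ can be computed to within any rational $\varepsilon>0$. It is also decidable whether $p_{\min}=0$.*

*Proof.* We have $p_{\min}=0$ iff $c_0\notin U$, which Proposition 2 decides. For all $n$ and $k$ we can compute the bounds
$$\underline T_k^{\,n}\mathbf 1_{\mathit{Acc}}(c_0)\ \le\ p_{\min}\ \le\ \overline T_k^{\,n}\mathbf 1_U(c_0).$$
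The algorithm enumerates all pairs $(n,k)$ until the bounds differ by at most $\varepsilon$. By Propositions 1 and 2, it terminates provided that, for each fixed $n$,
$$\underline T_k^{\,n}\mathbf 1_{\mathit{Acc}}\uparrow V_n
\qquad\text{and}\qquad
\overline T_k^{\,n}\mathbf 1_U\downarrow T^n\mathbf 1_U$$
pointwise as $k\to\infty$. The first sequence increases with $k$ and the second decreases, directly from the definitions. We identify their limits by induction on $n$, the case $n=0$ being trivial.

Suppose that $g_k=\underline T_k^{\,n}\mathbf 1_{\mathit{Acc}}$ increases to $V_n$. The convergence is uniform by Lemma 2. For $k\ge|c|$ we have $\underline T_kg_k(c)=Tg_k(c)$, and this tends to $TV_n(c)$.

Suppose that $h_k=\overline T_k^{\,n}\mathbf 1_U$ decreases to $T^n\mathbf 1_U$. For $k\ge|c|$ we have $\overline T_kh_k(c)=Th_k(c)$. This tends to $T^{n+1}\mathbf 1_U(c)$ by Lemma 3(1). ∎

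The same tools decide the question that is undecidable for general TAs in [9].

**Proposition 3.** *For one-clock TAs with reachability or safety acceptance, it is decidable whether $p_{\min}=1$.*

*Proof.* For reachability let $W=U$. For safety let $W$ be the set of codes containing a token. By Proposition 2 and Lemma 3(3) respectively, $p_{\min}=1$ iff $T^n\mathbf 1_W(c_0)=1$ for all $n\ge0$.

Put $\Phi(J)=\{T\mathbf 1_J=1\}$. This is the set of codes from which every round strategy almost surely ends in $J$. Since $\{Tg=1\}=\Phi(\{g=1\})$, the condition says that $c_0$ lies in $I=\bigcap_{n\ge0}\Phi^n(W)$.

The set $I$ is upward closed and satisfies $I\subseteq W\cap\Phi(I)$. Conversely, every $J$ with $J\subseteq W\cap\Phi(J)$ is contained in $I$. Using Lemma 4(2), search in parallel for an $n$ with $c_0\notin\Phi^n(W)$, and for a basis of an upward-closed $J$ with $c_0\in J\subseteq W\cap\Phi(J)$. Exactly one search succeeds. ∎

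## 5 The Threshold Problem

**The Main Idea.** The PTA writes a random word in one time unit. The scheduler replays it in the next, while the PTA runs a probabilistic finite automaton on the replay. One clock can detect omitted letters, as in Example 1. Inserted letters go undetected, so we make them unprofitable by letting every letter halve the chance of winning.

A *probabilistic finite automaton* (PFA) $\mathcal P$ has a rational initial distribution, a rational stochastic matrix for each letter, and a set of accepting states. Write $\mathcal P(w)$ for the probability that it accepts $w$.

**Lemma 5** ([19,10] for (1); [5,8] for (2)).

1. *It is undecidable whether a given PFA has a word $w$ with $\mathcal P(w)>1/2$.*
2. *No algorithm distinguishes PFAs with $\sup_w\mathcal P(w)=1$ from those with $\sup_w\mathcal P(w)\le1/2$.*

We may take the alphabet to be $\{a,b\}$, by coding letters as blocks and rejecting ill-formed words.

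**The Trial.** Given $\mathcal P$, we build a PTA fragment with clocks $x$ and $z$, both zero on entry. All invariants are true. Every action requires $x>0$ and resets $x$, so actions occur at distinct times. Locations store the finite data below, including the last emitted symbol. The default symbol is $\mathsf{idle}$.

1. *Writing* ($0<z<1$). There is one action. With probability 1/4 each, it emits $\mathsf{write}_a$ or $\mathsf{write}_b$ and stays in this step. With probability 1/2 it proceeds to step 2.
2. *Choice* ($z=1$). The scheduler selects either $\mathcal P$ or a PFA that accepts every word with probability 1/2. The initial state of the selected PFA is drawn. A flag is set to *unspoiled*.
3. *Reading* ($1<z<2$). The scheduler may repeatedly choose a letter $e\in\{a,b\}$. The action emits $\mathsf{read}_e$ and performs a random $e$-transition of the selected PFA. Independently, with probability 1/2, it sets the flag to *spoiled* for the rest of the trial.
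4. *Verdict* ($z=2$). An action emits $\mathsf{win}$ or $\mathsf{lose}$. A spoiled trial loses. An unspoiled trial wins with probability 1 if the PFA state is accepting, and with probability 1/2 otherwise.

The trial is *faithful* if every $\mathsf{write}_e$ is followed by a $\mathsf{read}_e$ exactly one time unit later. A word $w$ is written with probability $\mu(w)=\frac12\,4^{-|w|}$. Put
$$\beta=\sum_{w\in\{a,b\}^*}\mu(w)\,2^{-|w|}\max\Big\{\frac34,\ \frac{1+\mathcal P(w)}2\Big\}.$$

**Lemma 6.** *Under every scheduler, the trial is faithful and won with probability at most $\beta$. Some scheduler is always faithful and wins with probability $\beta$. Moreover $1/2\le\beta\le2/3$, and $\beta>1/2$ iff $\mathcal P(w)>1/2$ for some $w$.*

*Proof.* The last sentence follows from
$$\sum_w\mu(w)2^{-|w|}=\frac12\sum_{n\ge0}4^{-n}=\frac23$$
and the positivity of each $\mu(w)$.

The *honest* scheduler takes the $i$-th writing action at time $1-2^{-i}$. Writing ends almost surely. The scheduler selects $\mathcal P$ iff $\mathcal P(w)>1/2$, and then replays exactly $w$, one time unit after it was written. It wins with probability $\beta$.

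For the upper bound, condition on the written word $w=w_1\cdots w_n$ and the selected PFA $\mathcal P'$. In a faithful trial, $w$ is a subword of the word $u$ that is read. Let $\mathcal P'_s$ be $\mathcal P'$ started in state $s$, and put
$$H_i(s)=2^{-(n-i)}\cdot\frac{1+\mathcal P'_s(w_{i+1}\cdots w_n)}2\ \ge\ 2^{-(n+1-i)}.$$
Consider an unspoiled history in which exactly $w_1\cdots w_i$ has been read and the PFA is in state $s$. We show by downward induction on $i$ that the conditional probability of a faithful win is at most $H_i(s)$. There are three possibilities for the next action.

- It is the verdict. The probability is 0 if $i<n$, and at most $H_n(s)$ if $i=n$.
- It reads $w_{i+1}$, where $i<n$. By induction, the probability is at most half the expectation of $H_{i+1}$ at the next PFA state. This equals $H_i(s)$.
- It is any other read. Then $u\ne w$, so faithfulness requires $|u|\ge n+1$. The trial must stay unspoiled through $n+1-i$ further reads, including this one. This has probability at most $2^{-(n+1-i)}\le H_i(s)$.

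Averaging $H_0$ over the initial state gives $2^{-n}(1+\mathcal P'(w))/2$. Maximising over $\mathcal P'$ and averaging over $w$ gives $\beta$. ∎

**The Specification.** The one-clock TA $\mathcal A_{\rm reach}$ has modes $\mathit{main}$ (initial), $a$, $b$ and $\top$.

- The mode $\mathit{main}$ loops on every symbol. On $\mathsf{write}_e$ it may also move to $e$, resetting $y$. On $\mathsf{lose}$ it may also move to $\top$.
- A mode $e\in\{a,b\}$ loops on every symbol without reset, except that it has no rule for $\mathsf{read}_e$ at $y=1$. On either verdict it may also move to $\top$.

**Theorem 2.** *For the fixed one-clock TA $\mathcal A_{\rm reach}$ with reachability acceptance, it is undecidable whether a given two-clock PTA has $p_{\min}\ge1/2$. This holds even for PTAs on which $\top$ can be entered only at time 2.*

*Proof.* The PTA performs one trial and then emits $\mathsf{idle}$ once per time unit. A time-divergent path is rejected iff the trial is faithful and won. By Lemma 6, $p_{\min}=1-\beta$. This is at least 1/2 iff no word has $\mathcal P(w)>1/2$. Apply Lemma 5(1). ∎

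**Remark 1.** In this PTA, a scheduler can precede the verdict by arbitrarily many reads. The minimum probability of acceptance within $n$ actions is thus 0 for every $n$, although $p_{\min}\ge1/3$. This is why Section 4 iterates over time units.

A second clock can detect insertions, with a stronger consequence.

**Proposition 4.** *There is a two-clock TA with reachability acceptance for which no algorithm distinguishes PTAs with $p_{\min}=0$ from those with $p_{\min}\ge1/2$, even when $\top$ cannot be entered after time 2.*

*Proof.* Modify the PTA of Theorem 2. The scheduler now chooses the written word, and these writes are the only events in $(0,1)$. The action at time 1 always selects $\mathcal P$. There is no flag, and the verdict is $\mathsf{win}$ iff the PFA state is accepting.

Add a branch to $\mathcal A_{\rm reach}$ that resets clocks $y_1$ and $y_2$ on two consecutive symbols, and moves to $\top$ on a later read with $y_1>1$ and $y_2<1$. The first of the two symbols may be the initial one. This branch accepts iff some read has no write exactly one unit before it.

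Since reads occur at distinct times, a path is rejected iff the reads replay the writes exactly and the trial is won. The word is written before any random choice is made. Hence $p_{\min}=1-\sup_w\mathcal P(w)$, and Lemma 5(2) applies. ∎

## 6 The PTA-SAFE Problem

**The Main Idea.** A trial is a coin whose best bias $\beta$ is either exactly 1/2 or slightly larger. Theorem 1 shows that one-clock reachability specifications cannot amplify this difference to a fixed gap. Safety specifications can. We let repeated trials drive three counters, stored as tokens, so that rejection requires all three to be zero together. Any bias towards decrementing makes this happen almost surely. With no bias, the counters form a transient three-dimensional walk.

**The PTA.** Given $\mathcal P$ and an integer $L\ge1$, the PTA $\mathcal C_{\mathcal P,L}$ runs in *cycles* of three time units. The cycles have types $1,2,3,1,2,3,\dots$ in turn. As before, every action requires $x>0$ and resets $x$. A cycle of type $j$ proceeds as follows.

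1. A trial takes place during $0<z\le2$.
2. During $2<z<3$, the scheduler may emit $\mathsf{keep}$ any number of times. It must also emit exactly one update, at a time of its choice. The update is $\mathsf{dec}_j$ if the trial was won and $\mathsf{inc}_j$ otherwise.
3. At $z=3$, an action resets $z$ and emits $\mathsf{idle}$.

At the end of cycle $3n$, for any $n>L$, the scheduler may emit $\mathsf{quit}$ in place of $\mathsf{idle}$. After that, the PTA only emits $\mathsf{idle}$, once per time unit. Counting cycles up to $3L$ needs finitely many locations.

**The Specification.** The one-clock TA $\mathcal A_{\rm safe}$ has safety acceptance and modes $\mathit{main}$ (initial), $a$, $b$, $1$, $2$, $3$.

- The mode $\mathit{main}$ loops on every symbol except $\mathsf{quit}$. It may also move to $e$ on $\mathsf{write}_e$, and to $j$ on $\mathsf{inc}_j$, resetting $y$ in both cases.
- A mode $e\in\{a,b\}$ loops on every symbol without reset, except that it has no rule for $\mathsf{read}_e$ at $y=1$.
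- A mode $j\in\{1,2,3\}$ loops on every symbol without reset, with two exceptions at $y=3$. There the loop on $\mathsf{keep}$ resets $y$, and there is no rule for $\mathsf{dec}_j$.

*Counter $j$* is the number of tokens in mode $j$.

**Lemma 7.** *The symbol $\mathsf{inc}_j$ increases counter $j$ by one, $\mathsf{dec}_j$ decreases it by at most one, and no other symbol changes it. A time-divergent path is rejected iff it emits $\mathsf{quit}$, all its trials are faithful, and all three counters are zero when it quits.*

*Proof.* Delays are positive, so no token has value 0 just before an action. Hence a token created or reset by that action cannot merge with another one. A decrement removes only the token $(j,3)$, if it is present.

The token in $\mathit{main}$ disappears exactly on $\mathsf{quit}$. A letter token that misses its read never has value 1 again, and so survives forever. Finally, no token disappears after $\mathsf{quit}$. ∎

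Let $\xi_t=1$ if cycle $t$ takes place and its trial is faithful and won, and let $\xi_t=0$ otherwise. For $j=1,2,3$, define a reflected walk by
$$Y^j_0=0,\qquad Y^j_{n+1}=\max\{0,\ Y^j_n+1-2\xi_{3n+j}\}.$$

**Proposition 5.** *If $\beta>1/2$, then $p_{\min}=0$. If $\beta=1/2$, then $p_{\min}\ge1-2/\sqrt L$.*

*Proof.* Suppose $\beta>1/2$. Play every trial honestly, and maintain the counters as follows. Emit $\mathsf{keep}$ whenever a counter token reaches value 3. These times fall in the window $2<z<3$, because the token was created or reset in the previous such window. To decrement a positive counter $j$, replace the $\mathsf{keep}$ of one of its tokens by $\mathsf{dec}_j$. Perform increments, and decrements of a zero counter, at times when no token is due. All counter tokens then have distinct due times, so this schedule is legal.

After cycle $3n$, counter $j$ equals $Y^j_n$. If play continues forever, the $\xi_t$ are independent with mean $\beta\in(1/2,2/3]$. The three walks are then independent, irreducible and aperiodic. They are positive recurrent because their drift away from zero is negative. Their product is therefore irreducible and positive recurrent, and almost surely visits $(0,0,0)$ at some $n>L$. Quit at the first such visit. By Lemma 7, the path is almost surely rejected.

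Now suppose $\beta=1/2$, and fix any scheduler. Consider a rejected path that quits after cycle $3n$. All its trials are faithful, so by Lemma 7 counter $j$ is at least $Y^j_n$. Thus the event
$$E_n=\{Y^1_n=Y^2_n=Y^3_n=0\}$$
occurs.

The indicator of $E_n$ is nondecreasing in each of $\xi_1,\dots,\xi_{3n}$. By Lemma 6, $\mathbb P(\xi_t=1\mid\xi_1,\dots,\xi_{t-1})\le1/2$. So replacing $\xi_{3n},\xi_{3n-1},\dots,\xi_1$ in turn by independent fair bits never decreases the probability of $E_n$.

We have $Y^j_n=0$ iff every suffix of its $n$ steps $1-2\xi_t$ has sum at most zero. For fair bits, the reflection principle [7] gives this event probability
$$2^{-n}\binom n{\lfloor n/2\rfloor}\le n^{-1/2}.$$
The three walks use disjoint bits, so $\mathbb P(E_n)\le n^{-3/2}$. The probability of rejection is at most $\sum_{n>L}n^{-3/2}\le2/\sqrt L$. ∎

**Theorem 3.** *Fix $\delta\in(0,1)$. For the one-clock TA $\mathcal A_{\rm safe}$ with safety acceptance, no algorithm distinguishes two-clock PTAs with $p_{\min}=0$ from those with $p_{\min}\ge1-\delta$. Consequently, PTA-SAFE has no algorithm for any fixed error $\varepsilon<1/2$.*

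*Proof.* Take $L\ge4/\delta^2$. By Lemma 6 and Proposition 5, such an algorithm applied to $\mathcal C_{\mathcal P,L}$ would decide whether some word has $\mathcal P(w)>1/2$. This contradicts Lemma 5(1). For the last claim, choose $\delta<1-2\varepsilon$. ∎

**Remark 2.** Neither bound can be improved. The case $\delta=0$ is decidable by Proposition 3, and the constant answer 1/2 has error at most 1/2.

## 7 Conclusion

We showed that randomness causes undecidability for nondeterministic timed specifications even where universality does not. With one clock and reachability acceptance, exact comparison of the minimum probability is undecidable, but approximation is possible. With one clock and safety acceptance, approximation is impossible as well.

The termination of our algorithm rests on Higman's lemma, and we give no complexity bound for it. Determining its complexity is a natural next step. Another is to decide whether Theorems 2 and 3 hold when the PTA also has only one clock.

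## 8 Related Works

The closest work is that of Fu, Li and Li [9], whose model we use. Their algorithm requires a deterministic specification. To our knowledge, Theorem 1 is the first algorithm that approximates minimum probabilities of arbitrary PTAs against one-clock nondeterministic reachability specifications.

Without probabilities, Ouaknine and Worrell [16] decided language inclusion in one-clock TAs over finite words. The codes and their ordering are theirs. Time-divergent infinite words were treated by the same authors for Safety MTL [17], and by Parys and Walukiewicz [18] for a class of weak alternating automata. Our computation of $U$ is a probabilistic counterpart of those results. Abdulla et al. [2] proved undecidability for one-clock Büchi automata, and Lasota et al. [14] proved undecidability for synthesis games with one-clock winning conditions. Copying a word by matching events one time unit apart goes back to Alur and Dill [3].

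Bounding a probability from both sides by means of the states of value zero is the method of decisive Markov chains [1]. Faure et al. [6] study quantitative coverability for probabilistic well-structured systems. Bertrand et al. [4] extend decisiveness to countable MDPs with finitely many actions per state. Their infimum ranges over all schedulers, which gives a different value here (Remark 1). Imposing divergence through rounds produces infinitely many choices, possibly with infinite support. Lemmas 2 and 4 deal with this.

Turning PFA emptiness into an exact comparison, by summing a maximum over all words, is an idea from Kiefer's work on the total variation distance [12]. Our trial adds the penalty that neutralises inserted letters. The amplification in Section 6 uses the estimate behind Pólya's theorem on the transience of three-dimensional random walks [7].

## Appendix: Proofs of the Technical Lemmas

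### Proof of Lemma 1

Let $K_0$ be the largest constant in the input. Shorten every delay longer than $K_0+1$ to $K_0+1$. A time difference that spans a shortened delay still exceeds $K_0$, and all other differences are unchanged. So legality, acceptance and divergence are preserved. We may therefore add a clock that every action resets and every invariant bounds by $K_0+1$. This gives (i).

Let $D$ be the set of states from which a time-divergent scheduler exists. It is a computable union of regions [20]: it is the almost-sure winning set, in the finite region MDP, for the Büchi condition that another time unit elapses infinitely often. As usual, regions are refined by the diagonal atoms. Thus $D$ is expressible by clock constraints.

Restrict the invariants to $D$, and enable an action only if all its outcomes lie in $D$. Every finite path that follows a time-divergent scheduler has positive probability, so the scheduler remains time-divergent after it. Such a scheduler therefore never leaves $D$, even in the middle of a delay. The restriction removes none of these schedulers, and gives (ii). ∎

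### Proof of Lemma 4

**A symbolic round.** Start at time 0 from a configuration with code $c=(p,A_0,A_1\cdots A_m)$. At time $t$, the *phase* of a clock or token of value $v$ is the fractional part of $t-v$. Only resets change phases. The group $A_i$ has a phase $t_i$, where
$$0=t_0<t_1<\dots<t_m<t_{m+1}:=1 .$$
At a time $t\in[t_i,t_{i+1})$, we describe the configuration by a tuple $(p,f,u,Z,i)$.

- $p$ gives the current location and diagonal truth values.
- $Z$ is the set of items of phase $t$. These are exactly the items with integer value.
- $u$ lists the sets of items of phases less than $t$, in increasing order of phase. Empty sets may be listed. If $t>0$, the first letter is the set for phase 0.
- $f$ maps items to sets of items, and is extended to sets by union. For $j>i$, the current set of items of phase $t_j$ is $f(A_j)$.

The initial tuple has $f$ the identity, $u$ empty, $Z=A_0$ and $i=0$. Let $N$ be the set of items with noninteger value, that is, the union of the letters of $u$ and of $f(A_{i+1}\cup\dots\cup A_m)$. The triple $(p,Z,N)$ determines the truth of all constraints of $\mathcal C$, and of all guards of $\mathcal A$ on each token.

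For a set $A$ of items, let $A^+$ result from increasing each integer part by one, capped at $K+1$. There are four kinds of moves.

1. *Action.* An enabled action is chosen and its outcome is drawn. We count a clock that is already zero as reset. The outcome determines a map $h$ that sends an item with noninteger value to the items of its non-reset successors. Replace $f$ by $h\circ f$, and apply $h$ to every letter of $u$. The new $Z$ consists of the non-reset successors of $Z$, together with the reset successors of $Z$ and $N$. A diagonal atom that involves a reset clock becomes a constant, or a comparison of one clock with an integer of absolute value at most $K$. So the new $p$ is determined too.
2. *Wait.* Time moves to some instant in $(t,t_{i+1})$. Replace $u$ by $uZ$ and $Z$ by $\emptyset$.
3. *Advance* (if $i<m$). Time moves to $t_{i+1}$. Replace $u$ by $uZ$, $Z$ by $f(A_{i+1})^+$, and $i$ by $i+1$.
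4. *Finish* (if $i=m$). Time moves to 1. If $uZ=u_0u_1\cdots u_r$, the final code is $(p,u_0^+,u_1\cdots u_r)$, with empty letters removed from the last component.

The last three moves require the invariant to hold along the delay. This is determined by $(p,Z,N)$ and by the group that becomes integer at its end, if there is one.

These moves define an MDP $M(c)$ that depends only on $c$. Every positive delay within the round is a sequence of advances, possibly followed by a wait or a finish. Conversely, a wait can always be realised by moving halfway to $t_{i+1}$. Hence round strategies yield the same distributions of final codes as the strategies of $M(c)$ that finish almost surely. In particular, $T$ is well defined on codes.

**A finite quotient.** Let $g$ be a step function given by codes of length at most $k$, where $k\ge1$. Replace a nonempty $u=u_0u_1\cdots u_r$ by its *summary*: the letter $u_0$ together with the set of subwords of $u_1\cdots u_r$ of length at most $k$. The empty word has its own summary.

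The summary determines the union of the letters of $u$. It can be updated when a letter is appended, and when a map is applied to all letters. By the subword description of $\preceq$, the data kept at a finish also determine $g$ on the final code.

So $M(c)$ has a finite quotient $M_k(c)$ that preserves moves, probabilities and payoffs. Its nonterminal states are pairs $(s,i)$, where $s$ ranges over a computable finite set $S_k$ that does not depend on $c$. The moves from $(s,i)$ depend only on
$$s,\qquad A_{i+1}\ \ (\text{or the fact that } i=m),\qquad A_{i+1}\cup\dots\cup A_m. \tag{$*$}$$
Tuples that describe no configuration are unreachable, and any fixed convention for their moves will do.

**Part (1).** Give reward $1-g$ on finishing, and reward 0 to plays that never finish. The maximal expected reward $R$ in the finite MDP $M_k(c)$ is rational and computable by linear programming. Some memoryless strategy is optimal from every state. Clearly $Tg(c)\ge1-R$.

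Under that strategy, every state of positive optimal reward can reach a finish. So the play almost surely finishes or enters a state of optimal reward 0. In the second case, switch to a strategy that finishes almost surely, which exists by Lemma 1(ii). The result is a round strategy of reward $R$. Thus $Tg(c)=1-R$, and this value is attained.

**Part (2).** Take $g=\mathbf 1_J$. Let $G_i\subseteq S_k$ consist of those $s$ such that, from $(s,i)$, some strategy almost surely finishes outside $J$. By part (1), $T\mathbf 1_J(c)=0$ iff the initial tuple belongs to $G_0$.

The set $G_m$ is computable and does not depend on $c$. For $i<m$, actions and waits leave $i$ unchanged, while an advance is deterministic and increases $i$. Hence $s\in G_i$ iff actions and waits can almost surely reach a state with a legal advance into $G_{i+1}$. This is an almost-sure reachability question in a finite MDP on $S_k$. By $(*)$, $G_i$ is a computable function of
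$$G_{i+1},\qquad A_{i+1},\qquad A_{i+1}\cup\dots\cup A_m .$$
A finite automaton can therefore read $c$ from right to left, storing $G_i$ and the union of the letters read, and decide whether $T\mathbf 1_J(c)=0$.

By Lemma 1(ii), $T\mathbf 1_J(c)<1$ iff some path of $M_k(c)$ finishes outside $J$. The same construction, with graph reachability in place of almost-sure reachability, gives a finite automaton for this property.

Finally, the set of all codes is effectively regular. Indeed, a tuple of the right form is a code iff deleting its token items gives one of the finitely many codes without tokens. These can be listed by solving difference constraints on the integer parts of the clocks.

Thus $\{T\mathbf 1_J>0\}$ and $\{T\mathbf 1_J=1\}$ are effectively regular. They are upward closed by Lemma 3(2). For either set and for $n=0,1,\dots$, test whether it equals the upward closure of its members of length at most $n$. Each test compares two regular languages. One of them succeeds because the set has a finite basis, and that test yields the basis. ∎
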